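# The price of sampling in stochastic conjugate gradient algorithms: optimal complexity for clustered spectra

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stochastic conjugate gradient (CG) algorithms aim to combine the ability of CG to exploit clustered eigenvalues with the low cost of sampled gradients. This paper determines how far these two advantages can be combined. Consider a $\mu$-strongly convex average of $N$ convex $L$-smooth quadratics, with $\kappa=L/\mu\ge N$, whose Hessian has at most $k$ distinct eigenvalues below $L/N$. We prove that the optimal number of component gradients, over all randomized algorithms and up to logarithmic factors, is
$$\min\{Nk^2,\ N^{3/2}k,\ \sqrt{N\kappa}\}.$$
In particular, the bound of about $k$ passes suggested by the finite termination of CG is unattainable. For $k\ge\sqrt N$, no stochastic CG algorithm improves on both full-gradient CG and accelerated variance reduction by more than logarithmic factors. For a general spectrum, we show that the number of passes equals a CG iteration count, up to a factor given by the number of bits needed to resolve the spectrum, and that this factor cannot be removed. The main new tool is a lower bound on the degree of a determinant, which counts matrix–vector products that the usual Krylov degree does not detect.

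**Keywords:** stochastic conjugate gradient; SARAH algorithm; finite termination; oracle complexity; lower bounds

## 1. Introduction

Training a model by empirical risk minimization leads to the finite-sum problem
$$\min_{\omega\in\mathbb R^d}\ \phi(\omega)=\frac1N\sum_{i=1}^N\phi_i(\omega).\tag{1.1}$$
Suppose that every $\phi_i$ is a convex $L$-smooth quadratic and that $\phi$ is $\mu$-strongly convex. Write $\kappa=L/\mu$, and call $N$ component gradients a *pass*.

Two classical tools treat ill-conditioning in different ways. The conjugate gradient (CG) algorithm [2] stops after $k$ passes if the Hessian has $k$ distinct eigenvalues, whatever their sizes and multiplicities. Variance-reduced algorithms such as SVRG [3] and SARAH [4] reduce the error by a constant factor in $O(1)$ passes if all eigenvalues lie in $[L/N,L]$, however many there are.

Stochastic CG algorithms are built to obtain both benefits. A recent example is the SCGBW algorithm of Wang et al. [1], which joins SARAH to a three-term CG direction, a bandwidth-based step size and a function-value correction. This aim suggests a basic test. If the Hessian has $k$ distinct eigenvalues below $L/N$ and an arbitrary spectrum above, can some algorithm solve (1.1) in about $k$ passes? We show that none can, and we find the true complexity.

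### 1.1. Related works

- **Conjugate gradient algorithms.** The worst-case behavior of CG on a given spectrum is described by polynomial approximation [6]. With rounding errors, the approximation has to be considered on small intervals around the eigenvalues [7]. Musco, Musco and Sidford [8] showed that this enlargement can raise the degree drastically when every dyadic scale contains many eigenvalues. Their lower bound concerns polynomials rather than algorithms, and our hard spectrum borrows its multiscale shape. Krylov methods with inexact inner solves are analyzed in [9, 10].

- **Stochastic algorithms.** CG directions have been combined with SVRG [11], SAGA [12] and SARAH [1]. The guarantees in these papers do not reflect eigenvalue clustering. Accelerated variance reduction needs $\tilde O(N+\sqrt{N\kappa})$ gradients [5], again regardless of clustering. The use of a variance-reduced algorithm to solve shifted systems inside an outer iteration appears in [13, 14].

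- **Lower bounds.** Finite-sum lower bounds in terms of $N$ and $\kappa$ are given in [15, 16]. We use the device of [15] that assigns different blocks of variables to different components. For a single matrix, random rotations reduce arbitrary randomized algorithms to Krylov algorithms [17, 18, 19], after which one bounds a polynomial degree. In our problem a rational Krylov method of degree $\tilde O(k)$ succeeds, so a bound of order $k^2$ needs a different argument. We write the computation as a determinant, as in algebraic complexity [20], and count its size instead of its depth, in the spirit of [21].

### 1.2. Our contributions

1) For $k$ distinct eigenvalues below $L/N$, we prove that the optimal number of component gradients is $\tilde\Theta(\min\{Nk^2,N^{3/2}k,\sqrt{N\kappa}\})$ (Theorem 4.1). The lower bound allows randomization, function values, unlimited memory and knowledge of the $k$ eigenvalues. It therefore covers every rule for the search direction, step size and batch size. To our knowledge, the degree arguments cited above give no more than $\tilde\Omega(Nk)$ for this class.

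2) For a general spectrum, let $D$ be the CG iteration count of the part below $2L/N$, and let $\eta$ be the smallest cluster width in units of $L/N$. We show that the optimal number of passes lies between $D/10$ and $O(D\min\{\log(\kappa/\eta),\sqrt N\log N\})$ (Theorem 3.2). This settles the complexity up to one logarithm for every spectrum whose clusters have width at least $\kappa^{-O(1)}$. The algorithm is assembled from known ingredients.

3) We prove that the factor $\min\{\log(1/\eta),\sqrt N\}$ is necessary, up to logarithms (Theorem 4.2). Thus the cost of high-precision inner solves cannot be avoided by any other algorithm design.

### 1.3. Work plan

Section 2 presents the algorithm and explains where its cost comes from. Section 3 proves the general upper and lower bounds. Section 4 applies them to two spectral models, and Section 5 concludes.

## 2. Motivation

### 2.1. The quadratic model and the SARAH algorithm

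We rescale so that $L=N$. The linear terms can be read in one pass, so we take them to be equal and known:
$$\phi_i(\omega)=\frac N2\,\omega^TA_i\omega-b^T\omega,\qquad 0\preceq A_i\preceq I,\qquad A=\sum_{i=1}^NA_i.\tag{2.1}$$
Then $\nabla\phi(\omega)=A\omega-b$, and the threshold $L/N$ equals $1$. The spectrum of $A$ lies in $[\delta,N]$, where $\delta=N/\kappa$. A component gradient is equivalent to one product $A_i\omega$, which also determines $\phi_i(\omega)$.

We use the following result [4, Theorem 4]. For a $\mu'$-strongly convex average of convex $L'$-smooth functions, one epoch of SARAH with step size $\alpha<1/L'$ and inner length $m'$ multiplies the expected squared gradient norm by at most
$$\frac1{\mu'\alpha(m'+1)}+\frac{\alpha L'}{2-\alpha L'}.$$

Put $R=(A+I)^{-1}$. For a unit vector $v$, apply SARAH to the components $\frac12u^T(NA_i+I)u-v^Tu$, starting at $0$, with $\alpha=1/(2N+2)$ and $m'=6N+6$. After $\sigma$ epochs, which cost $O(N\sigma)$ gradients, the output $u=\mathrm{SARAH}(v,\sigma)$ satisfies
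$$\mathbb E\|u-Rv\|^2\le(2/3)^\sigma.\tag{2.2}$$

### 2.2. A stochastic conjugate residual algorithm

Algorithm 1 builds a Krylov space of $R$ with SARAH. It minimizes $\|\nabla\phi\|$ over that space by exact steps along $A^2$-conjugate directions.

**Algorithm 1** Stochastic conjugate residual algorithm

> Given $K$ and $\sigma$, set $\omega_0=0$ and $v_1=b/\|b\|$.
>
> **for** $j=1,\dots,K$ **do**
>
> 1. Compute $Av_j$ in one pass, and set $d_j=v_j-\sum_{i<j}\frac{\langle Av_j,Ad_i\rangle}{\|Ad_i\|^2}\,d_i$.
> 2. Set $\omega_j=\omega_{j-1}-\frac{\langle\nabla\phi(\omega_{j-1}),Ad_j\rangle}{\|Ad_j\|^2}\,d_j$.
> 3. Set $u_j=\mathrm{SARAH}(v_j,\sigma)$.
> 4. Orthogonalize $u_j$ against $v_1,\dots,v_j$. Stop if the result is zero; otherwise normalize it to get $v_{j+1}$.
>
> **end for**
>
> Return the last $\omega_j$.

The vectors $Ad_j$ and $\nabla\phi(\omega_j)$ are updated by linearity, without further gradients.

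### 2.3. Why the iteration count is not the whole cost

A residual polynomial that vanishes at $k$ eigenvalues can be exponentially large between them. Our analysis of Algorithm 1 then needs about $k$ correct bits in each of about $k$ inner solves, or $k^2$ passes in total.

To show that no algorithm avoids this, we write $A=B+C$, where one product with $C$ effectively costs a pass. We deform $C$ by a rank-one term while keeping $q$ small eigenvalues fixed. Along the deformation, a $q\times q$ minor of the residual operator of an algorithm with $T$ products has degree $O(T)$, although degree $qT$ might be expected. It follows that the residual polynomial can typically grow only to $\exp(\tilde O(T/q))$ between the eigenvalues. For $q\approx k$, this forces $T\gtrsim k^2$.

## 3. Complexity analysis

### 3.1. Assumption

Throughout, $N\ge6$. The letters $c,c_1,c_2,\dots$ and the constants in $O(\cdot)$ are absolute. Matrix norms are spectral norms, and transposes never include conjugation. We write $\log^+=\max\{\log,0\}$.

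**Assumption I:** The components have the form (2.1), in an arbitrary finite dimension. An algorithm knows $b$ and makes adaptive, possibly randomized queries $(i,\omega)\mapsto(\phi_i(\omega),\nabla\phi_i(\omega))$. All other computation is free and exact.

**Assumption II:** The spectrum of $A$ lies in $S\cup[1,N]$ for a given compact set $S\subset(0,1]$.

Let $Q_\varepsilon(S)$ be the least query budget with which some algorithm, on every such instance, returns $\omega$ satisfying $\|\nabla\phi(\omega)\|\le\varepsilon\|b\|$ with probability at least $2/3$. Put $Q(S)=Q_{1/8}(S)$. For every integer $\ell\ge1$,
$$Q_{8^{-\ell}}(S)\le5\ell\,(Q(S)+N).\tag{3.1}$$
Indeed, restart the algorithm on the current residual, check the result in one pass, and keep it only if it succeeds. The expected number of trials needed for $\ell$ successes is at most $3\ell/2$. By Markov's inequality, $5\ell$ trials suffice with probability at least $0.7$.

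Write $\bar S=S\cup[1,2]$. The CG iteration count of this set is
$$D(S)=\min\{\deg p:\ p\text{ real},\ p(0)=1,\ |p|\le1/4\text{ on }\bar S\}.$$
We have $D(S)\ge2$, because an affine $p$ satisfies $p(0)=2p(1)-p(2)$. If $S\subset[\delta,1]$, Chebyshev polynomials give $D(S)=O(\delta^{-1/2})$. We say that $S$ has *resolution* $\eta\in(0,1]$ if $\bar S$ is a union of intervals of length $\eta$.

Let $\tau_l$ be the Chebyshev polynomial of degree $l$. The $q$ *Chebyshev nodes* of an interval $\mathcal I$ are the zeros of $\tau_q$, mapped affinely from $[-1,1]$ to $\mathcal I$. On $[-1,1]$, the Lagrange basis for these nodes $x_i$ satisfies
$$\ell_i(x)=\frac1q\Big(1+2\sum_{l=1}^{q-1}\tau_l(x_i)\tau_l(x)\Big),\qquad|\ell_i(x)|\le2\max_{0\le l<q}|\tau_l(x)|.\tag{3.2}$$
In particular, $|\ell_i|\le2$ on the interval. We denote the arcsine probability measure of $\mathcal I$ by $\nu_{\mathcal I}$.

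### 3.2. Convergence analysis

**Theorem 3.1.** *Let Assumptions I and II hold, let $S\subset[\delta,1]$ have resolution $\eta$, and let $D\ge D(S)$ be an integer. Run Algorithm 1 with $K=4D+1$ and $\sigma=\lceil c\log(ND/(\delta\eta))\rceil$, where $c$ is large enough. With probability at least $2/3$, its output satisfies $\|\nabla\phi(\omega)\|\le\|b\|/8$. It uses $O(ND\log(ND/(\delta\eta)))$ gradients.*

*Proof.* Let $p$ attain $D(S)$. For $x\ge2$, the extremal property of Chebyshev polynomials on $[1,2]$ gives
$$|p(x)|\le\tfrac14\tau_D(2x-3)\le\tfrac14(4x)^D\le\tfrac14(1+x)^{2D}.\tag{3.3}$$
Define
$$r(z)=z^{4D}p(1/z-1)^2,\qquad\psi(z)=\frac{z(1-r(z))}{1-z}.$$
Since $r(1)=1$, both are polynomials of degree at most $4D$. Moreover $A\psi(R)=I-r(R)$. By (3.3), $|r|\le1/16$ on
$$Z=\{0\}\cup\{(1+x)^{-1}:x\in S\cup[1,\infty)\}\subset[0,1-\delta/2].$$
This set contains the spectrum of $R$ and is a union of intervals of length $\eta/9$.

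Repeated use of Markov's polynomial inequality gives $|r^{(j)}|\le(288D^2/\eta)^j/16$ on $Z$. Set $\rho=\min\{\eta/(288D^2),\delta/4\}$. By Taylor expansion, $|r|\le1$ at all complex points within distance $\rho$ of $Z$. At those points $|\psi|\le8/\delta$.

Take the discs of radius $\rho$ centered at a maximal $\rho/2$-separated subset of $Z$. There are at most $3/\rho$ of them. The boundary of their union has length at most $6\pi$ and lies at distance at least $\rho/2$ from $Z$. For any matrix $E$ with $\|E\|\le\rho/4$, Cauchy's formula on this boundary and the resolvent identity give
$$\|\psi(R+E)-\psi(R)\|\le3\cdot\frac8\delta\cdot\frac4\rho\cdot\frac2\rho\,\|E\|=\frac{192\|E\|}{\delta\rho^2}.\tag{3.4}$$

Following [10], put $E=\sum_j(u_j-Rv_j)v_j^T$. Then $u_j=(R+E)v_j$, so the $v_j$ span an exact Krylov space of $R+E$. This space contains $\psi(R+E)b$. That remains true after an early stop, since the space is then invariant.

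By (2.2), $\mathbb E\|E\|^2\le K(2/3)^\sigma$. Our choice of $\sigma$ therefore gives $\|E\|\le\delta\rho^2/(3072N)$ with probability at least $2/3$. The output minimizes the residual over the Krylov space, so on this event (3.4) yields
$$\|b-A\omega\|\le\|r(R)b\|+N\|\psi(R+E)-\psi(R)\|\,\|b\|\le\|b\|/8.\qquad\square$$

### 3.3. From algorithms to noncommutative polynomials

A polynomial $f(B,C)$ in two noncommuting variables has *cost at most $T$* if there are univariate complex polynomials $g_{ts}$ and $g_t$, of any degrees, such that
$$V_0=I,\qquad V_t=C\sum_{s<t}g_{ts}(B)V_s\quad(1\le t\le T),\qquad f=\sum_{t=0}^Tg_t(B)V_t.\tag{3.5}$$
Thus only products with $C$ are counted. Such an $f$ has degree at most $T$ in $C$. Scaling it or adding a constant does not increase its cost. We write $f_0(x)=f(0,x)$.

A pair $(B,C)$ of real symmetric matrices is *$S$-admissible* if
$$0\preceq B\preceq(N-2)I,\qquad0\preceq C\preceq2I,\qquad\operatorname{spec}(B+C)\subset S\cup[1,N].$$

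The next lemma adapts the random rotation argument of [17, 19] so that it keeps track of the number of products.

**Lemma 3.1.** *Let $(B,C)$ be $S$-admissible, and let $b_0$ be a unit vector. There is a real polynomial $r$ of cost at most $1+5Q_\varepsilon(S)/N$ such that $r_0(0)=1$ and $\|r(B,C)b_0\|\le2\varepsilon$.*

*Proof.* Put $Q=Q_\varepsilon(S)$ and $n=\lfloor N/2\rfloor$. Let $\hat A_i$ be block diagonal with $n$ blocks. Its $l$th block is $C/2$ if $i\in\{2l-1,2l\}$, and $B/(N-2)$ otherwise. Every block of $\hat A=\sum_i\hat A_i$ then equals $B+C$. Let $\hat b=n^{-1/2}(b_0,\dots,b_0)\in\mathbb R^{d_0}$.

Let the $\hat A_i$ act by left multiplication on the Euclidean space of $d_0\times M$ matrices, where $M=16(Q+1)d_0$. Let $U$ be a Haar-distributed orthogonal map of this space. Run the algorithm on the matrices $U^T\hat A_iU$ with right-hand side $U^T(\hat be_1^T)$. This instance satisfies Assumptions I and II.

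We reveal $U$ gradually. At each time it is known on the span $\mathcal V$ of the right-hand side and all earlier queries and answers. Conditionally on the past, it is a Haar-distributed isometry from $\mathcal V^\perp$ to $(U\mathcal V)^\perp$.

If the $t$th query $(i_t,v_t)$ has a component outside $\mathcal V$, the image of that component has a uniformly random direction in $(U\mathcal V)^\perp$. We generate this direction by projecting a fresh standard Gaussian matrix $G_t$ onto $(U\mathcal V)^\perp$. The answer is obtained by sampling the preimage of $Y_t=\hat A_{i_t}Uv_t$ from its conditional law. Treating the output as $v_{Q+1}$, we obtain independent standard Gaussian matrices $G_1,\dots,G_{Q+1}$ such that
$$Uv_t\in\operatorname{span}\{\hat be_1^T,G_1,\dots,G_t,Y_1,\dots,Y_{t-1}\}.$$
For each realization, fix the coefficients of these linear combinations. By linearity,
$$Uv_{Q+1}=P\,\hat be_1^T+\sum_tP_tG_t.$$
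Here the $P_t$ are $d_0\times d_0$ matrices, and $P$ is the polynomial in $\hat A_1,\dots,\hat A_N$ computed by the same recursion with all $G_t$ deleted.

Let $e$ be the component of $e_1$ orthogonal to the rows of all the $G_t$. These rows span a uniformly random subspace of dimension $M/16$. Hence $\mathbb E(1-\|e\|^2)=1/16$, and $\|e\|^2\ge3/4$ with probability at least $3/4$. Fix a realization in which this holds and the algorithm succeeds. Multiplying the rotated residual on the right by $e/\|e\|$ gives
$$\|(I-\hat AP)\hat b\|^2\le\tfrac43\varepsilon^2.$$

Let $T_l$ be the number of queries to components $2l-1$ and $2l$. On block $l$, the matrix $I-\hat AP$ is a polynomial $r^{(l)}(B,C)$ with constant term $1$ and cost at most $T_l+1$. At least half of the blocks satisfy $T_l\le2Q/n\le5Q/N$. One of these has $\|r^{(l)}(B,C)b_0\|^2\le\frac83\varepsilon^2$. $\square$

**Theorem 3.2.** *For every compact $S\subset(0,1]$,*
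$$\frac{N\,D(S)}{10}\le Q(S)\le cN^{3/2}D(S)\log N.$$
*If $S\subset[\delta,1]$ has resolution $\eta$, then also $Q(S)\le cN\,D(S)\log(N/(\delta\eta))$.*

*Proof.* Write $D=D(S)$. By duality for best uniform approximation (see [6] or [19, Lemma 2]), there are finitely many points $x_i\in\bar S$ and probability weights $\pi_i$ with the following property. Every real $p$ of degree less than $D$ with $p(0)=1$ satisfies $\sum_i\pi_ip(x_i)^2>1/16$. Apply Lemma 3.1 with $B=0$, $C=\operatorname{diag}(x_i)$, $b_0=(\sqrt{\pi_i})_i$ and $\varepsilon=1/8$. It gives $1+5Q(S)/N\ge D$, and the lower bound follows because $D\ge2$.

For the first upper bound, let $p$ attain $D$. Multiply $p^2$ by a Chebyshev polynomial of the interval $[2,N]$, normalized to equal $1$ at $0$. This factor lies in $[0,1]$ on $[0,2]$. With degree $O(\sqrt ND\log N)$, its modulus is at most $(4N)^{-2D}$ on $[2,N]$. By (3.3), the product has modulus at most $1/16$ on $S\cup[1,N]$. The full-gradient conjugate residual algorithm does at least as well as this polynomial, at one pass per degree.

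The last bound follows from Theorem 3.1 and $D=O(\delta^{-1/2})$. $\square$

In particular, $Q(S)\ge N/5$ for every $S$.

### 3.4. A determinant estimate

In this subsection, fix integers $q,T\ge1$ with $4q^2\le N-2$, an interval $\mathcal I\subset[\delta,1/2]$ of positive length, and a number $\Gamma\ge\max\{4,q,T,1/\delta\}$. Let $\lambda_1,\dots,\lambda_q$ be the Chebyshev nodes of $\mathcal I$. Put $\Lambda=\operatorname{diag}(\lambda_i)$, and let $\hat\tau$ be $\tau_q$ transplanted to $\mathcal I$.

**Lemma 3.2.** *Let $f$ have cost at most $T$. Let $B$ and $C_*$ be fixed complex matrices of the same size, at least $q$, and let the vector $u$ depend linearly on $y\in\mathbb C^2$. Then the leading $q\times q$ minor of $f(B,C_*+uu^T)$ is a polynomial in $y$ of total degree at most $2T$.*

*Proof.* Put $\mathbf C=I_T\otimes(C_*+uu^T)$. Let $\mathbf G$ be the strictly lower block triangular matrix with blocks $g_{ts}(B)$ for $1\le s<t\le T$. Let $\mathbf g$ be the block column $(g_{t0}(B))_{t\ge1}$, and let $\mathbf h$ be the block row $(g_t(B))_{t\ge1}$. By (3.5),
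$$f=g_0(B)+\mathbf h(I-\mathbf{CG})^{-1}\mathbf{Cg},\qquad\det(I-\mathbf{CG})=1.$$
Let $P$ consist of the first $q$ columns of the identity. The Schur complement formula gives
$$\det(P^TfP)=\det\begin{pmatrix}I-\mathbf{CG}&-\mathbf{Cg}P\\P^T\mathbf h&P^Tg_0(B)P\end{pmatrix}.$$
The matrix on the right equals $M_0-YZ$, where $M_0$ is constant and
$$Y=\begin{pmatrix}I_T\otimes u\\0\end{pmatrix},\qquad Z=(I_T\otimes u^T)\begin{pmatrix}\mathbf G&\mathbf gP\end{pmatrix}.$$
Both $Y$ and $Z$ are linear in $y$. The first has $T$ columns and the second has $T$ rows. Finally,
$$\det(M_0-YZ)=\det\begin{pmatrix}M_0&Y\\Z&I_T\end{pmatrix},$$
and each term of this determinant contains at most $T$ entries of $Y$ and at most $T$ entries of $Z$. $\square$

We now construct the deformation. Let $\beta_1,\dots,\beta_q$ be the reciprocals of the $q$ Chebyshev nodes of $[0,1/2]$. The smallest node is $\frac12\sin^2\frac\pi{4q}\ge\frac1{4q^2}$, so $2\le\beta_j\le4q^2$. Put $H_0=\operatorname{diag}(\beta_j)$.

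**Lemma 3.3.** *There are $w,\xi\in\mathbb C^q$ with $\|w\|\le1$ and $\|\xi\|^2\le8q^3$ such that the complex symmetric matrices*
$$X(y)=\begin{pmatrix}\Lambda&0\\0&H_0-\xi\xi^T\end{pmatrix}+uu^T,\qquad u=\begin{pmatrix}y_1w\\y_2\xi\end{pmatrix},$$
*have the following properties.*

*(i) If $y_2=0$, the eigenvalues of the leading block $\Lambda+y_1^2ww^T$ are the roots of $\hat\tau(x)=y_1^2$.*

*(ii) There is a matrix $\Psi$, with $\|\Psi\|\le\|\xi\|$ and $\Psi^T\Psi$ diagonal, such that for $y_2\ne0$,*
$$X(y)\begin{pmatrix}I\\G\end{pmatrix}=\begin{pmatrix}I\\G\end{pmatrix}\Lambda,\qquad G=-\frac{y_1}{y_2}\Psi.$$

*Proof.* Define $w$ and $\xi$, with any choice of square roots, by the partial fraction expansions
$$\frac1{\hat\tau(x)}=\sum_i\frac{w_i^2}{x-\lambda_i},\qquad\frac{\prod_i(\lambda_i-x)}{\prod_j(\beta_j-x)}=1-\sum_j\frac{\xi_j^2}{\beta_j-x}.\tag{3.6}$$
Since $|\hat\tau'(\lambda_i)|\ge q$, we have $\|w\|\le1$. Let $\ell_j$ be the Lagrange basis for the nodes $1/\beta_j$. By (3.2),
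$$|\xi_j|^2=\frac{\prod_i(\beta_j-\lambda_i)}{\prod_{l\ne j}|\beta_j-\beta_l|}\le\beta_j\prod_{l\ne j}\frac{\beta_j}{|\beta_j-\beta_l|}=\beta_j|\ell_j(0)|\le8q^2.$$

Part (i) follows from the identity
$$\det(xI-\Lambda-y_1^2ww^T)=\det(xI-\Lambda)\,\big(1-y_1^2/\hat\tau(x)\big).$$

For (ii), let $\Psi$ have columns $w_i(H_0-\lambda_iI)^{-1}\xi$. Since $\beta_j-\lambda_i\ge1$, we have $\|\Psi\|\le\|w\|\|\xi\|\le\|\xi\|$. Setting $x=\lambda_i$ in the second identity of (3.6) gives $\xi^T(H_0-\lambda_iI)^{-1}\xi=1$. Hence
$$\xi^T\Psi=w^T,\qquad(H_0-\xi\xi^T)\Psi=\Psi\Lambda.$$
By the second equation and symmetry, $\Psi^T\Psi$ commutes with $\Lambda$. It is therefore diagonal, because the $\lambda_i$ are distinct. The first equation gives $u^T\binom IG=0$, and (ii) follows. $\square$

The matrices $X(y)$ are complex, so they are not valid Hessians. The next lemma shows that polynomially many real admissible pairs control them near $y=(0,1)$. Fix
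$$B=\operatorname{diag}(0,\,H_0-\tfrac12I),\qquad\rho=\Gamma^{-c_0},\qquad\mathcal Y=\{(j\rho,\,1+l\rho):j,l=0,1,\dots,2T\},$$
where $c_0$ is a sufficiently large absolute constant.

**Lemma 3.4.** *Put $n=5qT$. There is a family $\mathcal F$ of at most $(2T+1)^2(n+1)$ pairs $(B,C)$, each $\{\lambda_1,\dots,\lambda_q\}$-admissible, such that every $f$ of cost at most $T$ satisfies*
$$\max_{y\in\mathcal Y}\|f(B,X(y)-B)\|\le16(n+1)\max_{(B,C)\in\mathcal F}\|f(B,C)\|.$$

*Proof.* Call a quantity *negligible* if its norm is at most $\Gamma^{O(1)}\rho$, with an exponent independent of $c_0$. Put $X_0=X(0,1)=\operatorname{diag}(\Lambda,H_0)$, and fix $y\in\mathcal Y$. By Lemma 3.3, both $X(y)-X_0$ and $G$ are negligible, and $G^TG=\operatorname{diag}(\gamma_i)$ is diagonal.

We first block diagonalize $X(y)$. Using principal square roots, set
$$K=G\operatorname{diag}\Big(\frac1{1+\sqrt{1+\gamma_i}}\Big),\qquad\Omega=\begin{pmatrix}0&-K^T\\K&0\end{pmatrix},\qquad U=(I+\Omega)(I-\Omega)^{-1}.$$
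Then $U^TU=I$, the matrix $K^TK$ is diagonal, and $2K=G(I-K^TK)$. Since $U=(I+\Omega)^2(I-\Omega^2)^{-1}$, the first block column of $U$ is
$$\begin{pmatrix}I-K^TK\\2K\end{pmatrix}(I+K^TK)^{-1}.$$
This is $\binom IG$ times a diagonal matrix. By Lemma 3.3(ii) and symmetry,
$$U^TX(y)U=\operatorname{diag}(\Lambda,H)$$
for a complex symmetric matrix $H$. The matrices $\Omega$ and $U-I$ are negligible, and hence so is $H-H_0$.

Next we place $X(y)$ on a curve that is real for real parameter values. Taking real and imaginary parts entrywise, define
$$\Omega_z=\operatorname{Re}\Omega+z\operatorname{Im}\Omega,\qquad H_z=\operatorname{Re}H+z\operatorname{Im}H,$$
$$U_z=(I+\Omega_z)(I-\Omega_z)^{-1},\qquad\tilde X(z)=U_z\operatorname{diag}(\Lambda,H_z)U_z^T,\qquad\Delta(z)=\det(I-\Omega_z).$$
At the imaginary unit, $\tilde X(\mathrm i)=X(y)$. For complex $|z|\le n$, the quantities $\Omega_z$, $H_z-\operatorname{diag}(\beta_j)$, $\tilde X(z)-X_0$ and $\Delta(z)^{2T}-1$ are negligible. Choosing $c_0$ large, we obtain on this disc
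$$\|H_z-\operatorname{diag}(\beta_j)\|\le\delta,\qquad\|\tilde X(z)-X_0\|\le\delta,\qquad\tfrac12\le|\Delta(z)|^{2T}\le2.\tag{3.7}$$

For real $z\in[-n,n]$, the matrix $U_z$ is real orthogonal and $H_z$ is real symmetric. The spectrum of $\tilde X(z)$ therefore consists of the $\lambda_i$ and of points in $[2-\delta,4q^2+\delta]\subset[1,N]$. Moreover, $\tilde X(z)-B$ is within $\delta$ of $\operatorname{diag}(\Lambda,\frac12I)$, so $0\preceq\tilde X(z)-B\preceq I$. Thus $(B,\tilde X(z)-B)$ is admissible. Let $\mathcal F$ consist of these pairs, for all $y\in\mathcal Y$ and the $n+1$ Chebyshev nodes $z$ of $[-n,n]$.

The entries of $\Delta U_z$ are polynomials in $z$ of degree at most $2q$. Hence those of $\Delta^2(\tilde X-B)$ have degree at most $4q+1$. Since $f$ has degree at most $T$ in $C$, the matrix $\Delta^{2T}f(B,\tilde X-B)$ is a polynomial of degree at most $n$.

Interpolate this polynomial at the $n+1$ nodes and evaluate at $z=\mathrm i$. For $l\le n$ we have $|\tau_l(\mathrm i/n)|\le\cosh1<2$. By (3.2), each basis polynomial has modulus at most $4$ there. Together with (3.7), this proves the claim. $\square$

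We can now prove the central inequality. A cheap polynomial that is small on admissible pairs cannot be large between their eigenvalues.

**Lemma 3.5.** *There is an absolute constant $c_1$ with the following property. If $f$ has cost at most $T$ and $\|f(B,C)\|\le\Gamma^{-c_1}$ for all $(B,C)\in\mathcal F$, then*
$$\int\log^+|f_0|\,d\nu_{\mathcal I}\le1+\frac{c_1T\log\Gamma}q.$$

*Proof.* For large $c_1$, Lemma 3.4 gives $\|f(B,X(y)-B)\|\le1$ on $\mathcal Y$. For $|\zeta|=1$, let $P_\zeta(y)$ be the leading $q\times q$ minor of $f(B,X(y)-B)-\zeta I$. Then $|P_\zeta|\le2^q$ on $\mathcal Y$. By Lemma 3.2, $P_\zeta$ has degree at most $2T$.

Interpolate $P_\zeta$ on the product grid $\mathcal Y$. For $|y_1|\le1$ and $y_2=0$, each univariate Lagrange basis polynomial has modulus at most $(2/\rho)^{2T}$. Hence
$$|P_\zeta(y_1,0)|\le2^q(2T+1)^2(2/\rho)^{4T}\le2^q\Gamma^{c_1T}.$$

At $y_2=0$, both arguments of $f$ are block diagonal and the leading block of $B$ is zero. The leading block of $f$ is therefore $f_0(\Lambda+y_1^2ww^T)$. Taking $y_1^2=\cos\theta$ and using Lemma 3.3(i), we get
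$$\sum_{x:\ \hat\tau(x)=\cos\theta}\log|f_0(x)-\zeta|\le q\log2+c_1T\log\Gamma.$$
Average over $\zeta$ on the unit circle. By Jensen's formula, each summand becomes $\log^+|f_0(x)|$. Then average over $\theta\in(0,\pi)$. Since $\tau_q(\cos t)=\cos qt$, the averaged counting measure of the roots is $q\nu_{\mathcal I}$. Dividing by $q$ completes the proof. $\square$

### 3.5. The lower bound

For $0<\delta\le1/4$ and $j\ge0$, define
$$h_j=2^{-j-1}\pi,\qquad\mathcal I_j=\big[\delta,\ \delta+\tfrac14\sin^2h_j\big].$$

**Lemma 3.6.** *There is an absolute constant $c_2$ with the following property. Let $J\ge0$, $h=h_J$ and $s\ge1$. Let $p$ be a polynomial of degree at most $T$ such that $\int\log^+|p|\,d\nu_{\mathcal I_j}\le s$ for $0\le j\le J$. Suppose that $|p|\le1$ at the $m$ Chebyshev nodes of $\mathcal I_J$, where $m\ge c_2(s+Th)$. Then*
$$\log|p(0)|\le\log(5m)+8\sqrt\delta\,(T+s/h).$$

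*Proof.* Put $F(\theta)=p(\delta+\frac14\sin^2\theta)$, $g=\log^+|F|$ and $\Phi(t)=\int_0^tg$. Under the substitution $x=\delta+\frac14\sin^2t$, the measure $\nu_{\mathcal I_j}$ has density
$$\frac{2\cos t}{\pi\sqrt{\sin^2h_j-\sin^2t}}\ge\frac2{\pi h_j}\qquad(0<t<h_j).$$
Here we used $\sin^2h_j-\sin^2t\le\sin^2h_j\cos^2t$. Hence $\Phi(h_j)\le\pi sh_j/2$.

The function $\Phi$ is nondecreasing, and $g$ is even and $\pi$-periodic. This gives the first bound below, and integration by parts gives the second:
$$\Phi(t)\le\pi st,\qquad\int_t^\infty\frac{g(t')}{t'^2}\,dt'\le\frac{2\pi s}t\qquad(t\ge h).\tag{3.8}$$
The function $e^{2\mathrm iT\theta}F(\theta)$ is bounded and analytic in the upper half-plane. The Poisson inequality and the evenness of $F$ give, for $v\ne0$,
$$g(u+\mathrm iv)\le2T|v|+\frac1\pi\int_{\mathbb R}\frac{|v|\,g(t)}{(t-u)^2+v^2}\,dt.\tag{3.9}$$

We first bound $p$ near $\mathcal I_J$. Put $a=\pi h$, let $0<|v|\le2a$, and integrate (3.9) over $|u|\le2a$. The integrated Poisson kernel is at most $1$ for all $t$, and at most $32a^2/(\pi t^2)$ for $|t|\ge4a$. By (3.8),
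$$\int_{-2a}^{2a}g(u+\mathrm iv)\,du\le16Ta^2+(8\pi+32)sa.$$
Since $g$ is nonnegative and subharmonic, the area mean inequality on discs of radius $a$ gives $g(\theta)=O(s+Th)$ for $|\theta|\le a$.

Every complex $z$ equals $\sin\theta$ for some $\theta$ with $|\operatorname{Re}\theta|\le\pi/2$, and then $|\theta|\le\frac\pi2|z|$. Consequently $|p|\le e^{O(s+Th)}$ on the disc $|x-\delta|\le\sin^2h$, whose radius is four times the length of $\mathcal I_J$.

By Cauchy's estimates, the Taylor polynomial of $p$ at $\delta$ of degree $m-1$ differs from $p$ on $\mathcal I_J$ by at most $e^{O(s+Th)}4^{-m}$. This is at most $1$ if $c_2$ is large. The Taylor polynomial is then bounded by $2$ at the $m$ nodes, and by (3.2) it is bounded by $4m$ on $\mathcal I_J$. Hence $|p|\le5m$ on $\mathcal I_J$, which means that $g\le\log(5m)$ on $[-h,h]$.

Finally, $p(0)=F(\mathrm iv)$ with $\sinh v=2\sqrt\delta$, so $0<v\le2\sqrt\delta$. Split the integral in (3.9) at $|t|=h$ and use (3.8). This gives $\log|p(0)|\le2Tv+\log(5m)+4vs/h$. $\square$

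For integers $q,m\ge1$, put $J=\lceil\log_2q\rceil$. Let $S(q,m,\delta)$ consist of the $q$ Chebyshev nodes of each of $\mathcal I_0,\dots,\mathcal I_J$, together with the $m$ Chebyshev nodes of $\mathcal I_J$. This set has at most $(J+1)q+m$ points, all in $[\delta,1/2]$.

**Theorem 3.3.** *There are absolute constants $c>0$ and $m_0$ such that the following holds. Let $0<\delta\le1/4$, $m\ge m_0$, $4q^2\le N-2$ and $q\le\delta^{-1/2}$. With $\Gamma=\max\{m,1/\delta\}$,*
$$Q\big(S(q,m,\delta)\big)\ge\frac{cN\min\{qm,\ \delta^{-1/2}\}}{\log^2\Gamma}.$$

*Proof.* Write $S=S(q,m,\delta)$, and set
$$T=\Big\lfloor\frac{c_3\min\{qm,\delta^{-1/2}\}}{\log\Gamma}\Big\rfloor,\qquad s=1+\frac{c_1T\log\Gamma}q,$$
where $c_3\le1$ is a small constant. If $T\le1$, the claim follows from $Q(S)\ge N/5$. We therefore assume $T\ge2$. Note that $\Gamma\ge\max\{4,q,T,1/\delta\}$.

We have $\pi/(4q)<h_J\le\pi/(2q)$, so $s+Th_J\le1+(c_1+2)c_3m$. For small $c_3$ and large $m_0$, it follows that
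$$m\ge c_2(s+Th_J),\qquad\sqrt\delta\,(T+s/h_J)=O(1).\tag{3.10}$$

Form a list of $S$-admissible pairs. It consists of the families of Lemma 3.4 for $\mathcal I_0,\dots,\mathcal I_J$, and the scalar pairs $(0,x)$ for the $m$ Chebyshev nodes $x$ of $\mathcal I_J$. Let $(B,C)$ be the direct sum of the listed pairs, with each pair repeated once for each of its standard basis vectors. Let $b_0$ be the concatenation of these basis vectors divided by $\sqrt W$, where $W\le\Gamma^{O(1)}$ is their number.

Suppose that $Q_\varepsilon(S)\le N(T-1)/5$. Lemma 3.1 gives a single polynomial $r$ of cost at most $T$ with $r_0(0)=1$ and $\|r(B,C)b_0\|\le2\varepsilon$. On every pair in the list, the Frobenius norm of $r$ is then at most $2\varepsilon\sqrt W$. Put
$$f=\frac r{2\varepsilon\sqrt W\,\Gamma^{c_1}}.$$

By Lemma 3.5, $\int\log^+|f_0|\,d\nu_{\mathcal I_j}\le s$ for all $j\le J$. The scalar pairs give $|f_0|\le1$ at the $m$ nodes. Lemma 3.6 and (3.10) now yield
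$$\frac1{2\varepsilon\sqrt W\,\Gamma^{c_1}}=|f_0(0)|=O(m).$$
This is false for $\varepsilon=8^{-\ell}$ with a suitable $\ell=O(\log\Gamma)$. For that $\ell$, we use (3.1) and $N\le5Q(S)$ to obtain
$$\frac{N(T-1)}5<Q_{8^{-\ell}}(S)\le30\,\ell\,Q(S).$$
The theorem follows. $\square$

The hard instances in this proof have dimension polynomial in $N$ and $\Gamma$.

## 4. Optimal complexity for two spectral models

### 4.1. Model one: finitely many small eigenvalues

Let $k\ge1$ and $\kappa\ge N$. Consider the instances of (2.1) with $A\succeq(N/\kappa)I$ and at most $k$ distinct eigenvalues below $1$, whose locations are unknown. Let $Q(N,k,\kappa)$ be the least query budget that achieves $\|\nabla\phi(\omega)\|\le\|b\|/8$ with probability at least $2/3$ on each of them.

**Theorem 4.1.** *Put $\mathcal M=\min\{Nk^2,\ N^{3/2}k,\ \sqrt{N\kappa}\}$. There are absolute constants $c,c'>0$ such that*
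$$\frac{c\,\mathcal M}{\log^3\kappa}\le Q(N,k,\kappa)\le c'\mathcal M\log^2\kappa.$$
*The lower bound holds even if the small eigenvalues are given to the algorithm.*

*Proof.* We start with the upper bound. Put $\delta=N/\kappa$ and $\eta=\frac14(\delta/2)^k$. Let $\lambda_i$ be the distinct eigenvalues below $1$, and set $S=(0,1]\cap\bigcup_i[\lambda_i,\lambda_i+\eta]$. This set has resolution $\eta$. Consider
$$p(x)=(1-x/2)^{\lceil\log_2(1/\eta)\rceil}\prod_i(1-x/\lambda_i).$$
On $[0,2]$ we have $|1-x/\lambda_i|\le2/\delta$. Hence $|p|\le\eta(2/\delta)^k=1/4$ on $\bar S$, and $D(S)\le k+\lceil\log_2(1/\eta)\rceil=O(k\log\kappa)$.

This gives three upper bounds, none of which requires knowing the $\lambda_i$:

- Theorem 3.1 with this $S$ gives $O(Nk^2\log^2\kappa)$ gradients.
- The full-gradient algorithm in Theorem 3.2 gives $O(N^{3/2}k\log^2\kappa)$.
- Theorem 3.1 with $S=[\delta,1]$ and $\eta=1$ gives $O(\sqrt{N\kappa}\log\kappa)$.

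For the lower bound, we may assume $k\le\lceil\kappa\rceil$, since lowering $k$ to that value does not change $\mathcal M$. We may also assume that $\mathcal M/N$ exceeds a large constant, since $N/5$ queries are always necessary. Choose
$$\delta=\max\Big\{\frac N\kappa,\ k^{-4}\Big\},\qquad m=\Big\lfloor\frac k2\Big\rfloor,\qquad q=\Big\lfloor\min\Big\{\frac{\sqrt{N-2}}2,\ \frac k{2\log_2k+4},\ \delta^{-1/2}\Big\}\Big\rfloor.$$
These parameters satisfy the hypotheses of Theorem 3.3, with $q\ge1$ and $\Gamma\le k^4$. The set $S(q,m,\delta)$ has at most $(\log_2k+2)q+m\le k$ points. Finally,
$$\min\{qm,\delta^{-1/2}\}\ge\frac{c\,\min\{k^2,\ k\sqrt N,\ \sqrt{\kappa/N}\}}{\log k}.$$
Theorem 3.3 completes the proof. $\square$

Table 1 shows which algorithm is optimal in each regime. For accuracy $\varepsilon$, restarting multiplies the upper bounds by $O(\log(1/\varepsilon))$.

**Table 1.** Optimal number of passes for Model one, up to logarithmic factors.

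| Regime | Passes | Attained by |
|---|---|---|
| $k\le\sqrt N$ and $\kappa\ge Nk^4$ | $k^2$ | Algorithm 1 |
| $k\ge\sqrt N$ and $\kappa\ge N^2k^2$ | $k\sqrt N$ | Full-gradient CG, in its conjugate residual form |
| All other cases with $\kappa\ge N$ | $\sqrt{\kappa/N}$ | Accelerated variance reduction [5], or Algorithm 1 |

### 4.2. Model two: an interval below narrow clusters

In Model one, the iteration count and the number of bits of resolution are both about $k$. The next theorem shows that the two quantities still multiply when the iteration count is much larger.

**Theorem 4.2.** *Let $q\ge2$, $4q^2\le N-2$ and $0<\delta\le q^{-4}$. There is a set $S\subset[\delta,1]$ of some resolution $\eta$ such that*
$$\log\frac1\eta=O(q\log^2q),\qquad D(S)=O\Big(\frac{\log^2q}{q\sqrt\delta}\Big),\qquad Q(S)\ge\frac{cN}{\sqrt\delta\,\log^2(1/\delta)}.$$
*In particular, $Q(S)\ge c'\,q\,N D(S)/\log^4(1/\delta)$.*

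*Proof.* Let $J=\lceil\log_2q\rceil$, and let $Z$ consist of the $q$ Chebyshev nodes of each of $\mathcal I_0,\dots,\mathcal I_J$. Put $K=\lceil c_4q\log^2q\rceil$ for a large constant $c_4$, and set
$$\eta=2^{-K},\qquad S=\mathcal I_J\cup\bigcup_{\lambda\in Z}[\lambda,\lambda+\eta].$$
The interval $\mathcal I_J$ lies in $[\delta,q^{-2}]$ and has length at least $1/(16q^2)\ge\eta$. Hence $S$ has resolution $\eta$. The set $S$ contains $S(q,m,\delta)$ for $m=\max\{m_0,\lceil\delta^{-1/2}\rceil\}$, so Theorem 3.3 gives the bound on $Q(S)$.

To bound $D(S)$, consider the polynomial
$$P(x)=\frac{1-\tau_q(1-q^2x)}{q^4x}\,(1-x/2)^K\prod_{\lambda\in Z,\ \lambda\ge q^{-2}}(1-x/\lambda).$$
It has $P(0)=1$ and degree $O(q\log^2q)$.

For $x\in[\delta,2q^{-2}]$, write $1-q^2x=\cos\theta$ with $\theta\in(0,\pi]$, so that $\theta^2\ge2q^2\delta$. The first factor of $P$ is the normalized Fejér kernel. For an absolute constant $c_5\in(0,1/2]$, it satisfies
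$$0\le\frac{\sin^2(q\theta/2)}{q^2\sin^2(\theta/2)}\le1-c_5\min\{1,q^2\theta^2\}\le1-c_5q^4\delta.$$
The other factors have modulus at most $1$ on this interval.

At every other point of $\bar S$, either $(1-x/2)^K$ or one of the factors $1-x/\lambda$ has modulus at most $q^2\eta$. The product of the remaining factors is at most $\exp(O(q\log^2q))$, with a constant independent of $c_4$. Thus $|P|\le1/2$ at these points when $c_4$ is large.

It follows that $P$ maps $\bar S$ into $[-1,1-c_5q^4\delta]$. Compose $P$ with a Chebyshev polynomial of this interval, normalized to equal $1$ at $1$. Degree $O(q^{-2}\delta^{-1/2})$ makes its modulus at most $1/4$ on the interval, which gives the bound on $D(S)$. $\square$

## 5. Conclusions

This paper has determined how much of the spectral adaptivity of CG is compatible with sampled gradients. For every spectrum whose clusters have width at least $\kappa^{-O(1)}$, the optimal number of passes is the CG iteration count of the part below $2L/N$, up to one logarithm. For narrower clusters, each further bit of resolution can cost another pass per iteration, up to logarithmic factors, until the whole $\sqrt N$ advantage of sampling is lost. In particular, $k$ distinct small eigenvalues cost $\tilde\Theta(\min\{k^2,k\sqrt N,\sqrt{\kappa/N}\})$ passes.

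The lower bounds apply to every algorithm that accesses (1.1) through component gradients and values, including SCGBW. The upper bounds are proved for quadratics in exact arithmetic, and no numerical experiments are reported.

Three questions remain open: (i) the exact logarithmic factors in Theorem 4.1; (ii) the value of $Q(S)$ for an arbitrary individual set with very narrow clusters; and (iii) the smallest dimension in which the lower bounds hold.
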